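# A Sharp Threshold for Optimization in Approximate Corridors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A corridor is a region of a loss surface on which the gradient norm is constant. If it extends down to zero loss, a single Polyak step reaches the minimum. We determine how far this geometry can be perturbed before optimization becomes intractable. Suppose that the gradient norm of a loss on $\mathbb R^n$ lies between $1$ and $1+\epsilon$ away from its minimizers, with no convexity and no bound on the Hessian. We prove that the number of oracle queries needed to halve the loss has a sharp transition at
$$\epsilon=\frac{2\pi^2y_0^2}{\log^2 n}\approx\frac{28.4}{\log^2n},\qquad\text{where } y_0\tanh y_0=1 .$$
Below this value by any constant factor, polynomially many loss values suffice. Above it by any constant factor, every randomized algorithm needs $\exp(n^{\Omega(1)})$ queries, even with derivatives of all orders. For $\epsilon\le 0.16/\log^2 n$, one randomly perturbed Polyak step succeeds with constant probability. Deterministic algorithms need $\exp(\Omega(\epsilon n))$ queries.

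## 1 Introduction

The gap between gradient descent (GD) and the gradient flow (GF) has been linked both to implicit regularization and to unstable training [2, 3]. Dherin and Rosca [1] identified the regions in which this gap disappears and called them *corridors*. They showed that corridors are characterized by the equation $Hg=0$, where $g$ and $H$ are the gradient and Hessian of the loss $E$. They also showed that the Corridor Learning Rate (CLR) $E/\|g\|^2$, a special case of the Polyak step size, minimizes a corridor loss in one step. As they note, exact corridors may not occur in neural networks, so the value of the notion depends on what survives in approximate corridors.

Since $Hg=\frac12\nabla\|g\|^2$, a corridor is a domain on which $\|g\|$ is constant. We study losses for which $\|g\|$ is constant up to a factor $1+\epsilon$. Equivalently, $Hg$ has a small integral along every path.

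Earlier work leaves a wide gap for this class. The Polyak step converges linearly on sharp convex functions [4], and locally on sharp weakly convex ones [5]. Guille-Escuret et al. [6] consider a two-sided Polyak–Łojasiewicz (PL) condition, which is our condition after taking a square root, and obtain a rate by also assuming star-convexity. On the negative side, Kornowski, Padmanabhan and Shamir [8], building on [7], prove an exponential lower bound for nonsmooth functions whose subgradient norms may vary by a factor of $100$.

Our main contribution is to *locate the boundary between tractable and intractable approximate corridors, including its exact constant* (Theorem 2.2). The constant has a geometric explanation. The direction of descent depends on the length scale $r$ at which it is measured, and it can turn by at most $\sqrt{2\epsilon}/y_0$ radians per unit of $\log r$. A random displacement of length $r$ moves each coordinate by $r/\sqrt n$, so it spans a window of $\frac12\log n$ such units. We show that the direction of descent can be hidden from efficient algorithms precisely when it can turn through a total angle larger than $\pi$ within this window.

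Slow rotation across scales is a classical feature of near-isometries. It goes back to John [11], logarithmic spirals are extremal in the plane [12], and it produces a factor $\log n$ in high dimension [13, 14]. Lemmas 2.6 and 5.2 below give a sharp counterpart for losses.

## 2 Approximate corridors

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural, $n\ge2$, and $C$ denotes absolute constants.

**Definition 2.1.** A continuous loss $E:\mathbb R^n\to[0,\infty)$ is an **$\epsilon$-corridor** if it is $C^2$ on $\{E>0\}$ and satisfies $1\le\|g\|\le1+\epsilon$ there.

A *query* at $\theta$ returns the germ of $E$ at $\theta$, and hence all its derivatives there. Let $T(n,\epsilon)$ be the least $T$ with the following property: some randomized algorithm, given any $\epsilon$-corridor and any $\theta_0$, makes at most $T$ queries, and with probability at least $1/2$ one of them satisfies $E(\theta)\le E(\theta_0)/2$. Repeating such an algorithm gives linear convergence to a global minimum.

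Let $y_0=1.1996\ldots$ be the positive solution of $y\tanh y=1$, and put $c_*=\sqrt2\,\pi y_0\approx5.33$.

**Theorem 2.2.** *Fix $c>0$, and let $\epsilon=c^2/\log^2n$ with $n\to\infty$.*

1. *If $c<c_*$, then $T(n,\epsilon)\le n^{O(1)}$, with an exponent depending on $c$.*
2. *If $c>c_*$, then $T(n,\epsilon)\ge\exp\big(n^{1-c_*/c-o(1)}\big)$.*

The two parts are proved in Sections 4 and 5. We begin with examples and two geometric lemmas.

### 2.1 Examples of approximate corridors

**Example 2.3 (Exact corridors).** The cone $\|\theta-\theta^*\|$ is a $0$-corridor, as is the distance to a smooth convex body.

**Example 2.4 (Well-conditioned tangent kernels).** Let $R(\theta)$ be the residual vector of a smooth model. If the eigenvalues of $DR\,DR^\top$ lie in $[1,(1+\epsilon)^2]$ everywhere, then $\|R\|$ is an $\epsilon$-corridor.

**Example 2.5 (Two-sided PL losses).** Suppose that $f\ge0$ is $C^2$ and $2\mu f\le\|\nabla f\|^2\le2Lf$. Then $\sqrt{2f/\mu}$ is an $\epsilon$-corridor with $(1+\epsilon)^2=L/\mu$. Our hard instances have a smooth square, so the threshold for this class is $L/\mu=1+2c_*^2/\log^2n$.

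### 2.2 How fast the direction of descent can turn

Let $0<\epsilon\le1/2$. An $\epsilon$-corridor is $(1+\epsilon)$-Lipschitz on $\mathbb R^n$. Replacing $E$ by $x\mapsto E(\theta_0+\sigma x)/\sigma$, we assume in this subsection and in Sections 3 and 4 that $\theta_0=0$ and $E(0)=4$. Then $E\geq2$ on the unit ball $\mathbb B$.

Let $\Gamma_x$ solve $\Gamma'=g(\Gamma)/\|g(\Gamma)\|^2$ with $\Gamma(0)=x$. This is the GF curve through $x$, parametrized so that $E(\Gamma_x(s))=E(x)+s$. Its speed is at most $1$, so it exists for $s>-E(x)$ and ends at a zero of $E$. By the Lipschitz bound, the mean $\Gamma'_I$ of $\Gamma'$ over any interval $I$ has norm at least $1/(1+\epsilon)$. Hence
$$\frac1{|I|}\int_I\|\Gamma'-\Gamma'_I\|^2\le1-(1+\epsilon)^{-2}\le2\epsilon.\tag{1}$$
In particular, means over nested intervals of comparable length differ by $O(\sqrt\epsilon)$.

For $x\in\mathbb B$ and $0<r\le1$, define the **direction at scale $r$** by
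$$U_r(x)=\frac{\Gamma_x(r)-\Gamma_x(-r)}{2r}.$$
It satisfies $1-\epsilon\le\|U_r(x)\|\le1$. Outside $\mathbb B$ we set $U_r=0$.

**Lemma 2.6.** *For $x\in\mathbb B$ and $r,r'\in(0,1]$,*
$$\|U_r(x)-U_{r'}(x)\|\le\frac{\sqrt{2\epsilon}}{y_0}\,\Big|\log\frac r{r'}\Big|+C\sqrt\epsilon .$$

*Proof.* Let $a=e^{-2y_0}$ and $I=[-a,1]$. For $s$ uniform on $I$, let $\mu$ be the mean of $\log|s|$. Its variance is
$$1+\frac{a\log^2a}{(1+a)^2}=1+\frac{y_0^2}{\cosh^2y_0}=y_0^2 .$$
Put $f(s)=\mathbf 1_I(s)(\log|s|-\mu)/|I|$ and $q(s)=(f(s)+f(-s))/(2y_0^2)$. Then $q$ is even, $\int q=0$, and $\int q(s)\log|s|\,ds=1$. By (1) and Cauchy–Schwarz,
$$\Big\|\int\Gamma_x'(rs)q(s)\,ds\Big\|\le\frac{\sqrt{2\epsilon}}{y_0}.\tag{2}$$

Let $\phi(s)=|s|^{-1}\int_{|s|}^\infty q$. It is supported in $[-1,1]$ and has only a logarithmic singularity at $0$, so it lies in $L^2$. Integration by parts gives $\int\phi=1$. By (1), the vector
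$$V(r)=\int\Gamma_x'(rs)\phi(s)\,ds=\int\frac{\Gamma_x'(z)}{|z|}\Big(\int_{|z|/r}^\infty q\Big)dz$$
is therefore within $C\sqrt\epsilon$ of $U_r(x)$. The second expression shows that $rV'(r)$ is the integral in (2). Integrating in $\log r$ finishes the proof. ∎

The next lemma says that $U_r$ acts as a gradient at scale $r$. Put $\omega=\sqrt\epsilon\log(1/\epsilon)$.

**Lemma 2.7.** *For $x,x'\in\mathbb B$, $0<r\le\epsilon$ and $d\in\mathbb R^n$,*
$$|E(x+d)-E(x)-\langle U_r(x),d\rangle|\le C\omega\,(r+\|d\|^2/r),\tag{3}$$
$$\|U_r(x)-U_r(x')\|\le C\omega\,(1+\|x-x'\|^2/r^2).\tag{4}$$

*Proof.* Let $R=r/\sqrt\epsilon$ and write $\Gamma_x(-R)=x-Ra$. Then $\|a\|\le1$, and $\|a-U_r(x)\|\le C\omega$ by (1) and Lemma 2.6. The Lipschitz bound gives
$$E(x+d)\le E(x)-R+(1+\epsilon)\|Ra+d\|\le E(x)-R+(1+\epsilon)\Big(R+\langle a,d\rangle+\frac{\|d\|^2}{2R}\Big).$$
Since $\|d\|\le r+\|d\|^2/r$, this is the upper half of (3). Comparison with $\Gamma_x(R)$ gives the lower half. For (4), take a unit vector $e$ and expand $E(x'+re)-E(x')$ by (3), once at $x$ and once at $x'$. ∎

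## 3 A perturbed corridor learning rate

Well below the threshold, a small change to the CLR is enough. As in randomized smoothing [21], we evaluate the gradient at a random nearby point:
$$\theta'=\theta-\frac{E(\theta)}{\|g(\theta+\xi)\|^2}\,g(\theta+\xi),\qquad \xi\text{ uniform in the ball of radius }\epsilon E(\theta)/4 .$$

**Theorem 3.1.** *If $\epsilon$ is below an absolute constant, then on every $\epsilon$-corridor*
$$\Pr\big[E(\theta')\le E(\theta)/2\big]\ge\tfrac12\exp\big(-ne^{-0.4/\sqrt\epsilon}\big).$$
*In particular, $T(n,\epsilon)=O(1)$ if also $\sqrt\epsilon\log n\le0.4$.*

*Proof.* Normalize so that $\theta=0$ and $E(0)=4$. Let $w=U_\epsilon(0)/\|U_\epsilon(0)\|$ and $\lambda=e^{-0.2/\sqrt\epsilon}$. Consider the chord of the ball through $\xi$ parallel to $w$, with midpoint $x$ and half-length $\ell$. We have $\ell\ge\lambda\epsilon$ whenever $\|\xi\|\le\epsilon\sqrt{1-\lambda^2}$. So this happens with probability at least $(1-\lambda^2)^{n/2}\ge e^{-n\lambda^2}$.

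Condition on such a chord. Lemma 2.6 and (4) give
$$\|U_\ell(x)-w\|\le0.2\sqrt2/y_0+O(\omega)\le0.24 .$$
Since $\xi$ is uniform on the chord, (3) gives
$$\mathbb E\langle g(\xi),w\rangle=\frac{E(x+\ell w)-E(x-\ell w)}{2\ell}=\langle U_\ell(x),w\rangle+O(\omega).$$
Hence $\mathbb E\|g(\xi)-w\|^2=\|U_\ell(x)-w\|^2+O(\omega)\le0.08$. By Markov's inequality, $\|g(\xi)-w\|\le0.4$ with conditional probability at least $1/2$.

The GF from $0$ ends at a zero $z=-4w+O(\omega)$, by (1) and Lemma 2.6. On the event above, $E(\theta')\le(1+\epsilon)\|\theta'-z\|\le1.6+O(\omega)\le2$. ∎

The randomness cannot be removed. Appendix A shows that deterministic algorithms need at least $e^{\epsilon n/80}-1$ queries.

## 4 Approximate corridors are tractable below the threshold

We now prove part 1 of Theorem 2.2. Fix $c<c_*$ and put $\Theta=\pi c/c_*<\pi$. This is the angle that Lemma 2.6 allows between the scales $r$ and $r/\sqrt n$.

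The algorithm perturbs the current point at a sequence of decreasing scales, and adapts the noise to what it can learn about the direction at each scale. We show that if it learns nothing at the top scale, then directions whose scales differ by more than $\sqrt n$ are nearly uncorrelated. An inequality of Fejér rules this out when $\Theta<\pi$. The adaptation is a boosting argument in the style of [15], with a matrix exponentiated update as in [16].

We use three classical facts.

- *Golden–Thompson* [17]. For symmetric matrices, $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$.
- *Operator concavity of the logarithm* [17]. If $F$ is a random symmetric matrix with spectrum in a compact subset of $(0,\infty)$, then $\log\mathbb EF\succeq\mathbb E\log F$.
- *Fejér's inequality* [18]. If $\sum_{|l|\le m}c_le^{il\varphi}\ge0$ for all $\varphi$, then $|c_1|\le c_0\cos\frac\pi{m+2}$.

### 4.1 The sampling scheme

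Since $\Theta<\pi$, we can choose an integer $m$, then an integer $L$, then $\lambda\in(0,1/2]$, so that
$$\Big(1-\frac1L\Big)\Big(1-\frac{\Theta^2}{2m^2}\Big)>(1+3L\lambda)\cos\frac\pi{m+2}.\tag{5}$$
Put $k=mq$ and $N=Lq$. Choose the integer $q$ large, and then $0<\gamma<1/(2k)$ small, so that
$$N\big(\Theta^2/k^2+20\gamma\big)\le\lambda^2.\tag{6}$$
All these constants depend only on $c$. Set
$$r_t=\epsilon\,n^{-t/(2k)},\qquad\alpha=n^{-\gamma}.$$
Let $\bar E(x)=\mathbb E\,E(x+\sigma W)$, with $W$ standard Gaussian and $\sigma=r_N/n$, and let $\bar g=\nabla\bar E$. Then $\|\bar g\|\le1+\epsilon$ and $|\bar E-E|=o(r_N)$.

For $0\le t<N$, let $Z_t=(\xi_t,s_t)\in\mathbb R^n\times\mathbb R$ be independent standard Gaussians. A **scheme** consists of symmetric matrices $A_t$ and vectors $v_t$, both functions of $Z_{<t}$. It defines the random points
$$X_0=0,\qquad X_{t+1}=X_t+\alpha r_t\,(A_t\xi_t+s_tv_t),\qquad X=X_N .$$
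We write $u_t=U_{r_t}(X_t)$. The algorithm does not know $u_t$, and $v_t$ serves as its estimate of it.

To keep schemes regular we smooth them in Gaussian space. For a function $f$ of $Z_{<j}$, let $\mathcal S_jf(Z)=\mathbb E_Wf(Z')$, where
$$Z'_t=\sqrt{1-\rho_{tj}^2}\,Z_t+\rho_{tj}W_t,\qquad\rho_{tj}=\frac{r_j}{\alpha r_t}<1\qquad(t<j),$$
and $W$ is an independent copy of $Z$. The operator $\mathcal S_0$ is the identity. Gaussian integration by parts and Bessel's inequality give
$$\partial_{Z_t}\mathcal S_jf=\frac{\sqrt{1-\rho_{tj}^2}}{\rho_{tj}}\,\mathbb E_W[f(Z')\otimes W_t],\qquad\|\partial_{Z_t}\mathcal S_jf\|_F\le\frac{\sup\|f\|_F}{\rho_{tj}}.\tag{7}$$

Given a scheme, define $P_t$ by $\partial_{\xi_t}X=\alpha r_t(A_t+P_t)$. With $v_N=0$, put
$$G_t=\mathbb E[\bar g(X)\mid Z_{<t}],\qquad\bar v_t=\mathbb E[v_{t+1}\mid Z_{<t}],\qquad Q_t=\mathbb E[P_t^\top P_t\mid Z_{<t}],$$
$$M_t=I-A_t(A_t^2+Q_t)^{-1}A_t .$$
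The matrix $M_t$ measures how well a shift of $\xi_t$ can move $X$ in a given direction:
$$u^\top M_tu=\min_b\big(\|A_tb-u\|^2+b^\top Q_tb\big).\tag{8}$$
It follows that $0\preceq M_t\preceq I$ and $A_tM_tA_t\preceq Q_t$.

We start from $A_t=n^{-1/2}I$ and $v_t=0$. An **update at level $t$** makes one of the following four replacements, and leaves all other functions in the scheme unchanged:
$$A_t\leftarrow\mathcal S_t\tilde A_t,\quad\text{where }\tilde A_t=\exp\big(\log A_t+\gamma\log n\cdot M_t\big);$$
$$v_t\leftarrow\mathcal S_tf,\quad\text{where }f\in\{v_t+\gamma(\bar v_t-v_t),\ \lambda G_t,\ -\lambda G_t\}.$$
A scheme is **admissible** if it results from at most $D=\lceil7/\gamma^3\rceil^N$ updates. The number of such update sequences depends only on $c$.

One round of the algorithm estimates $v_0\in\mathbb R^n$ for every admissible scheme, and moves to the best of the points $-\epsilon v_0$.

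Below, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$. They may depend on $c$, but are uniform over losses and admissible schemes. We write $o_P(1)$ for convergence to zero in probability.

**Lemma 4.1.** *Every admissible scheme satisfies $A_t\succeq n^{-1/2}I$, $\|A_t\|_F=O(1)$ and $\|v_t\|\le1$. The first two bounds also hold for $\tilde A_t$. If $Z'$ is the perturbation defining $\mathcal S_t$, then $u_t(Z')=u_t(Z)+o_P(1)$. Moreover,*
$$\|u_t\|=1+o_P(1),\qquad\|u_{t+i}-u_t\|\le i\Theta/k+o_P(1).\tag{9}$$

*Proof.* We show by induction on the number of updates that $A_j$ and $v_j$ are images under $\mathcal S_j$ of functions obeying the stated bounds. Suppose that this holds. For $j>t$, (7) shows that $\partial_{Z_t}(X_{j+1}-X_j)$ has Frobenius norm $O(\alpha r_j/\rho_{tj})=O(\alpha^2r_t)$ in $L^2$, conditionally on $Z_{<j}$. Hence $\operatorname{tr}Q_t=O(\alpha^2)$ everywhere. Golden–Thompson and the inequality $n^{2\gamma M_t}\preceq I+n^{2\gamma}M_t$ now give
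$$\|\tilde A_t\|_F^2\le\operatorname{tr}\big(A_t^2\,n^{2\gamma M_t}\big)\le\|A_t\|_F^2+\alpha^{-2}\operatorname{tr}Q_t=O(1).$$
Also $\log\tilde A_t\succeq-\frac12(\log n)I$, and the three candidates for $v_t$ have norm at most $1$. This completes the induction, which has at most $D$ steps.

Next, interpolate between $Z$ and $Z'$ by $Z_i^\tau=\cos(\tau\varphi_i)Z_i+\sin(\tau\varphi_i)W_i$, where $\varphi_i=\arcsin\rho_{it}$. The velocity is independent of $Z^\tau$, so
$$\mathbb E\|X_t(Z')-X_t(Z)\|^2\le\sum_{i<t}\varphi_i^2\,\mathbb E\|\partial_{Z_i}X_t\|_F^2=\sum_{i<t}O(\rho_{it}^2\alpha^2r_i^2)=O(r_t^2).$$
For $j\ge t$ we also have $X_j-X_t=O(\alpha r_t)$ in $L^2$. In particular, all these points lie in $\mathbb B$ with probability $1-o(1)$. The remaining claims follow from (4) and Lemma 2.6. ∎

**Lemma 4.2.** *For each admissible scheme, $v_0$ can be computed to accuracy $1/n$, with probability $1-1/n$, from $n^{O(1)}$ values of $E$.*

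*Proof.* Call a function $f(z)$ *estimable* if two conditions hold. First, $\|f(z)\|\le\operatorname{poly}(n,\|z\|)$. Second, for every $\beta\in(0,1)$, it can be computed to accuracy $\beta$ with probability $1-\beta$ from $\operatorname{poly}(n,\|z\|,1/\beta)$ loss values.

Sums and products of estimable functions are estimable. So are their Gaussian averages, by sample means, Chebyshev's inequality and a union bound. Thus $\bar g(x)=\sigma^{-1}\mathbb E[E(x+\sigma W)W]$ is estimable. It is also $\operatorname{poly}(n)$-Lipschitz, so $\bar g\circ f$ is estimable whenever $f$ is. By (7), so are $\mathcal S_jf$ and its first derivatives.

The map $(A_t,Q_t)\mapsto\tilde A_t$ is $\operatorname{poly}(n)$-Lipschitz on the convex set $\{n^{-1/2}I\preceq A\preceq nI,\ 0\preceq Q\preceq I\}$. This set contains the true values for large $n$, and we project our estimates onto it. By induction over the at most $D$ updates, every function in the construction is estimable. ∎

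### 4.2 One of the schemes finds a descent direction

Put $\Psi_t=\mathbb E\|u_t-v_t\|^2$.

**Lemma 4.3.** *Some admissible scheme satisfies, for all $t<N$,*
$$\mathbb E\,u_t^\top M_tu_t\le\gamma^2+o(1),\tag{10}$$
$$\mathbb E\langle u_t-v_t,\,v_{t+1}-v_t\rangle\le3\gamma+o(1),\tag{11}$$
$$2\lambda\,|\mathbb E\langle u_t,G_t\rangle|\le1-\Psi_t+2\lambda^2+o(1).\tag{12}$$

*Proof.* Give level $t$ the score
$$\Phi_t=\frac{\mathbb E\,u_t^\top(\log A_t)u_t}{\log n}-\Psi_t .$$
For large $n$ it lies in $[-5,1]$. An update at level $t$ changes neither $u_t$ nor the scores of earlier levels. Perform updates for as long as one of them raises the score of its own level by at least $\gamma^3$. Each such update increases the vector $(\lfloor\Phi_t/\gamma^3\rfloor)_{t<N}$ in lexicographic order, so the process stops after fewer than $D$ updates. Consider the final scheme.

Smoothing costs only $o(1)$ in the score. Indeed, Jensen's inequality, operator concavity and Lemma 4.1 give
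$$\mathbb E\|u_t-\mathcal S_tf\|^2\le\mathbb E\|u_t(Z)-f(Z')\|^2=\mathbb E\|u_t-f\|^2+o(1),$$
$$\mathbb E\,u_t^\top(\log\mathcal S_t\tilde A_t)u_t\ge\mathbb E\,u_t(Z)^\top\log\tilde A_t(Z')\,u_t(Z)=\mathbb E\,u_t^\top(\log\tilde A_t)u_t-o(\log n).$$
The matrix update would therefore gain at least $\gamma\,\mathbb E\,u_t^\top M_tu_t-o(1)$, which proves (10). Likewise, $\mathbb E\|u_t-f\|^2\ge\Psi_t-\gamma^3-o(1)$ for each of the three candidates $f$. Expanding the squares, and using $\gamma^3\le\lambda^2$, gives (11) and (12). ∎

Fix this scheme. The next lemma shows that the unknown part of the direction persists from one level to the next, with a loss only quadratic in the turning angle.

**Lemma 4.4.** *For all $t<N$, we have $\Psi_t\ge\Psi_0-\lambda^2-o(1)$.*

*Proof.* Let $t<N-1$. Put $a=\alpha r_t$, $y=X_t+aA_t\xi_t$ and $\beta=r_{t+1}/a=o(1)$. The function $\phi(s)=E(y+asv_t)/a$ is $2$-Lipschitz. By (3),
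$$\langle u_{t+1},v_t\rangle=\frac{\phi(s_t+\beta)-\phi(s_t)}\beta+o_P(1).$$
The average of this quotient over the Gaussian $s_t$ is
$$\mathbb E\,\phi'(s_t)+O(\beta)=\mathbb E\big[s_t(\phi(s_t)-\phi(0))\big]+O(\beta).$$
For $y\in\mathbb B$, this equals $\langle U_a(y),v_t\rangle+o(1)$ by (3). By (4) and Lemma 2.6, $\|U_a(y)-u_t\|\le2\Theta\gamma+o_P(1)$.

Write $\Delta u=u_{t+1}-u_t$ and $\Delta v=v_{t+1}-v_t$. We have shown that $|\mathbb E\langle\Delta u,v_t\rangle|\le7\gamma+o(1)$. By (9), we also have $2\langle u_t,\Delta u\rangle=-\|\Delta u\|^2+o_P(1)$. Combining these facts with (9) and (11),
$$\Psi_{t+1}\ge\Psi_t+2\,\mathbb E\langle u_t-v_t,\Delta u-\Delta v\rangle\ge\Psi_t-\Theta^2/k^2-20\gamma-o(1).$$
Sum over $t$ and use (6). ∎

Correlations across more than one window can be read from the mean gradient.

**Lemma 4.5.** *If $t+k<j<N$, then $|\mathbb E\langle u_t,u_j\rangle-\mathbb E\langle u_t,G_t\rangle|\le3\gamma+o(1)$.*

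*Proof.* Let $b$ be the minimizer in (8) for $u=u_t$. It is a function of $Z_{<t}$, and $\|A_tb\|\le2$, so $\|b\|\le2\sqrt n$. By (10),
$$\mathbb E\|(A_t+P_t)b-u_t\|^2\le2\gamma^2+o(1).$$
For $0\le\tau\le r_j$, let $X^\tau$ be the value of $X$ when $\xi_t$ is shifted by $\tau b/(\alpha r_t)$. This shift has norm at most $2n^{\gamma-1/(2k)}=o(1)$. The shifted law of $Z$ therefore has density $1+o(1)$ in $L^2$ with respect to the original law. Since $\partial_\tau X^\tau$ is $(A_t+P_t)b$ evaluated at the shifted point, Cauchy–Schwarz gives
$$\mathbb E\|\partial_\tau X^\tau-u_t\|\le\sqrt2\gamma+o(1),\qquad\mathbb E\langle\bar g(X^\tau),u_t\rangle=\mathbb E\langle G_t,u_t\rangle+o(1).$$

We compute $r_j^{-1}\mathbb E[\bar E(X^{r_j})-\bar E(X)]$ in two ways. Integrating the derivative in $\tau$ shows that it is within $\sqrt2\gamma+o(1)$ of $\mathbb E\langle G_t,u_t\rangle$. By the Lipschitz bound, it is also within $\sqrt2\gamma+o(1)$ of
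$$r_j^{-1}\mathbb E[E(X+r_ju_t)-E(X)]=\mathbb E\langle U_{r_j}(X),u_t\rangle+o(1)=\mathbb E\langle u_j,u_t\rangle+o(1),$$
where we used (3) and (4). ∎

*Proof of Theorem 2.2, part 1.* Suppose that $\Psi_0\ge1-\lambda^2$. Lemma 4.4 and (12) give $|\mathbb E\langle u_t,G_t\rangle|\le2\lambda+o(1)$. By Lemma 4.5, for large $n$,
$$|\mathbb E\langle u_t,u_j\rangle|\le3\lambda\qquad\text{whenever }|t-j|>k .$$
Consider the nonnegative trigonometric polynomial
$$\frac1L\,\mathbb E\Big\|\sum_{l=0}^{L-1}u_{lq}\,e^{il\varphi}\Big\|^2 .$$
Its constant term is at most $1$. By (9), its coefficient of $e^{i\varphi}$ is at least $(1-1/L)(1-\Theta^2/(2m^2))-o(1)$. Its terms of degree above $m$ have total size at most $3L\lambda$. Replacing those terms by the constant $3L\lambda$ leaves a nonnegative polynomial of degree at most $m$. For large $n$, Fejér's inequality contradicts (5).

Therefore $\|u_0-v_0\|^2<1-\lambda^2$, and so $\langle u_0,v_0\rangle\ge\lambda^2/2-\epsilon$. By (3) and Lemma 4.2, one round lowers the loss from $4$ to at most $4-\epsilon\lambda^2/4$, with probability $1-O(1/n)$. Renormalizing and repeating $O(1/\epsilon)=O(\log^2n)$ times halves the loss. ∎

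## 5 Approximate corridors are intractable above the threshold

Part 2 of Theorem 2.2 is the case $\epsilon=c^2/\log^2n$ of the following bound.

**Theorem 5.1.** *As $\epsilon\to0$, uniformly in $n$,*
$$T(n,\epsilon)\ge C^{-1}\exp\big(n\,e^{-(c_*+o(1))/\sqrt\epsilon}\big).$$
*The hard losses have a unique minimizer, and their squares are $C^\infty$.*

We first build a planar loss that attains the rate in Lemma 2.6. We then use it to hide each of a sequence of random functions behind the next one. The final step is the random chain argument of [19, 20], applied to scales in place of coordinates.

### 5.1 An extremal spiral

**Lemma 5.2.** *For small $\eta>0$ there are a number $K=\exp\big((\pi/2+o(1))/\eta\big)$ and a smooth function $S(a,b,\tau)$ on $\mathbb R^2\times[0,1]$ with the following properties, where $r=\sqrt{a^2+b^2}$.*

1. *$S=a$ if $\tau=0$ or $r\ge1$, and $S=b$ if $\tau=1$ and $r\le1/K$.*
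2. *$|S|\le r$ and $|S_\tau|\le C$.*
3. *$1-\eta^2-o(\eta^2)\le S_a^2+S_b^2\le1+(y_0^2-1)\eta^2+o(\eta^2)$.*

*Proof.* For $y\in[1.1,1.3]$ put $\mu^2=(1+y^2\eta^2)/(1+\eta^2)\geq1$. For $\beta\in[0,\pi]$, the positive root of $(\cos\beta+\eta p)^2+p^2=\mu^2$ is
$$p_*(\beta)=\frac{\sqrt{\sin^2\beta+y^2\eta^2}-\eta\cos\beta}{1+\eta^2}.$$
Let $J_*=\sin\beta/p_*$. Writing $(\cos\beta+\eta p_*,\,p_*)=\mu(\cos\varphi,\sin\varphi)$ gives $J_*\,d\beta=(1+\eta\cot\varphi)\,d\varphi$. The endpoint values of $p_*$ are $\eta(y\mp1)/(1+\eta^2)$, so
$$\int_0^\pi J_*=\pi+\eta\Big(\log\frac{y+1}{y-1}-2y\Big)+O(\eta^3).$$
The bracket is strictly decreasing and vanishes at $y_0$. We may therefore fix $y=y_0+o(1)$ so that $J_*$ has mean $1$. Extend $J_*$ to a continuous $\pi$-periodic function. As $\eta\to0$, it tends to $1$ pointwise on $(0,\pi)$, and hence in $L^1$ by Scheffé's lemma.

Let $J=(\tilde J+\delta')/(1+\delta')$, where $\tilde J$ is a mollification of $J_*$ with $|\tilde J-J_*|<\delta'$. Then $J$ is smooth, positive and $\pi$-periodic, with mean $1$. On $[0,\pi]$, the function $p=\sin\beta/J$ satisfies $0\le p\le(1+\delta')p_*$, and $p\sin\beta\to p_*\sin\beta$ uniformly as $\delta'\to0$. Choose $\delta'\le\eta^3$ so that $|p-p_*|\sin\beta\le\eta^3$.

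The function $\ell(\beta)=\eta^{-1}\int_0^\beta(J-1)$ is $\pi$-periodic, and $\Lambda=\max|\ell|=o(1/\eta)$. Choose a smooth $\psi$ with $0\le\psi'\le\eta$ that equals $0$ on $[-\Lambda,\infty)$ and equals $-\pi/2$ on $(-\infty,-\Lambda-\frac\pi{2\eta}-1]$. Put $\log K=2\Lambda+\frac\pi{2\eta}+1$. With $(a,b)=(r\cos\vartheta,-r\sin\vartheta)$, define
$$S=r\cos\beta,\qquad\text{where}\quad\vartheta=\beta+\tau\,\psi(\log r+\ell(\beta)).$$
The right side of the last equation has $\beta$-derivative $d=1-\lambda+\lambda J>0$, where $\lambda=\tau\psi'/\eta\in[0,1]$. It also commutes with shifts of $\beta$ by $2\pi$. So $S$ is well defined and smooth for $r>0$. For $r\le1/K$ it is linear in $(a,b)$, and property 1 follows.

Implicit differentiation gives
$$(S_r,-S_\vartheta/r)=\frac{1-\lambda}d\,V_0+\frac{\lambda J}d\,V_1,\qquad V_0=(\cos\beta,\sin\beta),\quad V_1=(\cos\beta+\eta p,\,p),$$
which is a convex combination. By symmetry we may take $\beta\in[0,\pi]$. Convexity in $p$ gives $\|V_1\|\le\mu+O(\eta^3)$, and this proves the upper bound in property 3.

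For the lower bound, let $e=(\cos\beta+\eta\sin\beta,\ \sin\beta-\eta\cos\beta)$, which has norm $\sqrt{1+\eta^2}$. Then $\langle e,V_0\rangle=1$, and
$$\langle e,V_1\rangle=\cos^2\beta+\sin\beta\,\big(\eta\cos\beta+(1+\eta^2)p\big)\ge1-O(\eta^3)$$
by the formula for $p_*$.

Finally, $S_\tau=r\psi\sin\beta/d$. This vanishes for $r\ge1$, and is bounded for $r\le1$ by property 3. ∎

### 5.2 Proof of Theorem 5.1

**The loss.** Suppose that the algorithm makes $T$ queries, and take $\theta_0=0$. Put
$$N=2T,\qquad\delta=\eta^3,\qquad r_j=(\delta/K)^j,\qquad t_j=\delta^2r_j .$$
Draw $w$ uniformly from $\{\pm n^{-1/2}\}^n$, and draw independent uniform phases $\varphi_{ji}$. Define
$$a_0(x)=\langle w,x\rangle,\qquad a_j(x)=\frac{\sqrt2\,r_j}n\sum_{i=1}^n\sin\Big(\frac{\sqrt n\,x_i}{r_j}+\varphi_{ji}\Big)\quad(1\le j\le N).$$
Then $\|\nabla a_j\|\le\sqrt2$, and $\nabla a_j$ is $\sqrt2/r_j$-Lipschitz. With $\nu(x)=x/\sqrt{1+\|x\|^2}$, let
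$$q_j=\big(\|\nabla a_j\|^2-1,\ \langle\nabla a_j,\nabla a_{j-1}\rangle,\ \langle\nabla a_j,\nu\rangle\big),\qquad m_j=\frac{\|q_j\|^2}{\delta^2}+\frac{2K^2(a_{j-2}^2+a_{j-1}^2)}{t_{j-1}^2},$$
omitting the second term of $m_j$ when $j=1$. The map $q_j$ is $C/r_j$-Lipschitz. So wherever $m_j\le2$,
$$\|\nabla m_j\|\le C\Big(\frac1{\delta r_j}+\frac K{t_{j-1}}\Big)\le\frac{C\delta}{t_j}.$$

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Define
$$\chi_j=\prod_{i=1}^j\zeta\big(2^{j-i}(m_i-1)\big),\qquad\Delta_j=t_j\,S\Big(\frac{a_{j-1}}{t_j},\frac{a_j}{t_j},\chi_j\Big)-a_{j-1},$$
$$F=a_0+\sum_{j=1}^N\Delta_j,\qquad E(x)^2=1+\|x\|^2+2\,\zeta(\delta\|x\|/2)\,F(x).$$
Summing a geometric series gives $\|\nabla\chi_j\|\le C\delta/t_j$. Also $|\Delta_j|\le2t_j$, so $|F-a_0|\le\delta$.

**The loss is an approximate corridor.** Fix $x$, and let $j$ be the largest index with $\chi_j(x)>0$, or $0$ if there is none.

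For $i>j$, the nonnegative function $\chi_i$ vanishes at $x$ together with its gradient, and so does $\Delta_i$. For $1\le i<j$, the condition $\chi_j(x)>0$ forces $\chi_i=1$ and $m_{i+1}<2$ near $x$. Hence $\Delta_i=a_i-a_{i-1}$ near $x$.

Consequently $\nabla F(x)=w$ if $j=0$. If $j\geq1$, the sum telescopes and
$$\nabla F(x)=S_a\nabla a_{j-1}+S_b\nabla a_j+O(\delta).\tag{13}$$
Since $m_i<2$ for all $i\le j$, the two gradients in (13) are orthonormal up to $O(\delta)$. So $\|\nabla F\|^2$ obeys the bounds in property 3 of Lemma 5.2. We now distinguish three regions.

- If $\|x\|\ge1/\delta$, then $E=\|x\|(1+O(\delta))$ and $E\nabla E=x+O(1)$. So $\|\nabla E\|=1+O(\delta)$.
- If $\|x\|<1/\delta$ and $|a_0|>t_1$, then near $x$ we have $\Delta_1=0$ and $m_2>2$. So $F=a_0$, and $E$ is the cone $\|x+w\|$.
- If $\|x\|<1/\delta$ and $|a_0|\le t_1$, then $F=O(\delta)$ and $\langle w,\nu\rangle=O(\delta)$. By (13), $\langle\nabla F,\nu\rangle=O(\delta)$. Hence
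$$\|\nabla E\|^2=\frac{\|x+\nabla F\|^2}{1+\|x\|^2+2F}=\frac{\|x\|^2+\|\nabla F\|^2}{\|x\|^2+1}+O(\delta).$$

Thus $E$ vanishes only at $-w$, and elsewhere $\|\nabla E\|$ lies between two fixed bounds whose ratio is $1+(y_0^2/2+o(1))\eta^2$. For a suitable $\eta=(1-o(1))\sqrt{2\epsilon}/y_0$, a fixed multiple of $E$ is an $\epsilon$-corridor for every outcome of the random choices. This multiple plays no further role.

**Each query reveals at most two new levels.** Put $\sigma=\delta^3/(3K^2)$. Call $x$ *$j$-typical* if either $\|x\|>2/\delta$, or
$$|a_i(x)|\le\sigma r_i\quad(0\le i\le j)\qquad\text{and}\qquad\|q_i(x)\|\le\delta/2\quad(1\le i\le j).$$
This event depends only on the randomness of levels $0,\dots,j$. For fixed $x$, each $a_i(x)$ is a sum of $n$ independent centered terms. So is each component of $q_i(x)$, conditionally on level $i-1$. Hoeffding's inequality gives
$$\Pr[x\text{ is not }j\text{-typical}]\le CN\exp\Big(-\frac{\delta^8n}{CK^4}\Big).\tag{14}$$

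For $j\ge2$, let $F^{[j]}=a_j+\sum_{i>j}\Delta_i^{[j]}$, where $\Delta_i^{[j]}$ is $\Delta_i$ with the factors of index at most $j$ removed from $\chi_i$. Define $E^{[j]}$ from $F^{[j]}$ as $E$ was defined from $F$. It depends only on the phases of levels $j-1,\dots,N$.

We claim that $E=E^{[j]}$ near any $j$-typical point. This is clear if $\|x\|>2/\delta$. Otherwise, for $1\le i\le j$ we have $m_i<1$ and $\|(a_{i-1},a_i)\|<t_i/K$. So the removed factors equal $1$, and the first $j$ terms of $F$ telescope.

Fix the algorithm's random seed. Simulate it by answering query number $l$ with $E^{[j_l]}$, where $j_l=2(T-l+1)$. In the simulation, query $l$ depends only on levels above $j_l$, so (14) applies to it with $j=j_l$. Except with probability $CT^2\exp(-\delta^8n/(CK^4))$, every query $l$ is $j_l$-typical, and the simulation coincides with the true run.

In that case every queried value satisfies $E^2\ge1-O(\delta)$, because $|F^{[j]}|=O(\delta)$. Since $E(0)^2\le1+O(\delta)$, the algorithm fails. Success with probability $1/2$ on every instance therefore requires
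$$T\ge C^{-1}\exp\big(\delta^8n/(CK^4)\big).$$
Finally, $CK^4/\delta^8=\exp\big((2\pi+o(1))/\eta\big)=\exp\big((c_*+o(1))/\sqrt\epsilon\big)$. ∎

## 6 Conclusion

Corridor geometry tolerates a relative variation of order $1/\log^2n$ in the gradient norm, provided that the optimizer uses noise. The exact limit for polynomial query complexity is $2\pi^2y_0^2/\log^2n$, and the perturbed CLR works up to a constant fraction of that limit. For all small $\epsilon$, Theorems 3.1 and 5.1 together give
$$\log T(n,\epsilon)=n\,e^{-\Theta(1/\sqrt\epsilon)}+O(1).$$

These results are asymptotic and concern the worst case. The polynomial in Section 4 has a very large degree, so that algorithm serves to locate the threshold and is not a practical method. The hard losses have very large Hessians at small scales. We leave open the complexity under an additional bound on the Hessian, and the exact exponent above the threshold.

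## Appendix A. Deterministic algorithms fail far below the threshold

Resisting oracles are known to separate deterministic from randomized algorithms on general Lipschitz functions [9], and the separation there is exponential [10]. The same device works inside approximate corridors.

**Proposition A.1.** *For $0<\epsilon\le1$, a deterministic algorithm that halves every $\epsilon$-corridor needs at least $e^{\epsilon n/80}-1$ queries.*

*Proof.* Let $\eta^2=\epsilon/20$ and $\kappa=1+\epsilon/2$. Answer each query $x$ with the germ of $z\mapsto\kappa(1+\langle e_1,z-x\rangle)$. Let $\mathcal X$ consist of $\theta_0$ and the $T$ queries, and suppose that $T+1<e^{\epsilon n/80}$. By Hoeffding's inequality and a union bound, some $w\in\{\pm n^{-1/2}\}^n$ satisfies
$$|\langle w,x-x'\rangle|\le\eta\|x-x'\|\qquad\text{for all }x,x'\in\mathcal X .$$

Let $\Pi$ be the projection onto $w^\perp$. The map $\Pi x\mapsto\langle w,x\rangle$ is well defined and $2\eta$-Lipschitz on $\Pi\mathcal X$. Extend it by constants to small disjoint balls, extend the result to $w^\perp$ by McShane's formula, and mollify. This gives a smooth $3\eta$-Lipschitz extension $\phi$ that is constant near each point of $\Pi\mathcal X$. The function
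$$f(z)=1+\langle w,z\rangle-\phi(\Pi z)$$
satisfies $1\le\|\nabla f\|\le1+5\eta^2$, and it equals $1+\langle w,z-x\rangle$ near each $x\in\mathcal X$.

In a small ball around each such $x$, replace $f$ by $1+\langle e(\log\|z-x\|),z-x\rangle$. Here $e$ is a smooth path of unit vectors, with speed at most $\eta^2$, that equals $w$ near the boundary of the ball and $e_1$ near its center. The gradient norm in the ball is within $\eta^2$ of $1$.

Then $E=\kappa\max(f,0)$ is an $\epsilon$-corridor that agrees with all the answers, and it takes the value $E(\theta_0)$ at every query. ∎
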